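# The Natural Adaptation Law Is a Hidden Barrier: Operator-Independent Tracking Guarantees for Revolute Exoskeletons with Ideal Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs in physical human-robot interaction (pHRI) usually assume that the operator is passive or exerts a bounded torque. For a fixed-base serial revolute robot with exact measurements and no actuator saturation or delay, this paper shows that the natural (log-determinant) adaptation law gives tracking guarantees under neither assumption. Positive definiteness of its inertia estimate is a hard constraint on the motion. For finite-energy references, this constraint bounds the position error and the integral of the squared velocity by explicit constants that do not depend on the operator, the masses, or the geometry. The operator may be active, delayed, or unstable. Besides local solvability, we assume only that its torque is integrable on each bounded interval on which the robot velocity is square integrable. For the barrier-based neuro-adaptive controller of Hejrati and Mattila, we prove global existence, constraint satisfaction, and convergence of the position error for every such operator, provided the reference is a finite-energy motion plus a motion of finite total jerk. For a single vertical joint, this class of references is exact. One extra scalar estimate per joint gives convergence for all references with bounded velocity and acceleration. Torques and estimates are proved bounded for a smaller class of operators, which includes stable linear impedances of any order, gain, and delay with nonnegative static stiffness. Finally, any actuator delay allows an arbitrarily small human torque to end a set-point solution in finite time.

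## I. Introduction

### A. Overview

The wearer of an exoskeleton is part of its feedback loop. Soft tissue adds modes of unknown order, reflexes add delayed feedback, and voluntary effort adds energy. A guarantee for pHRI should therefore depend as little as possible on a model of the wearer.

Hejrati and Mattila [1] pursue this goal with virtual decomposition control (VDC) [2]. They merge the human and robot inertias link by link and estimate them with the natural adaptation law (NAL) [3], [4]. They add neural networks for the human exogenous torque (HET), and a barrier Lyapunov function (BLF) [5] for safety. They assert asymptotic stability and bounded signals for every bounded HET. Their proof, however, absorbs the HET into an ideal network bias that is then treated as constant, so it does not cover time-varying torque or operator dynamics.

This paper asks what that controller guarantees against a general operator. The answer comes from the NAL, which was introduced to keep inertia estimates physically meaningful. It also acts as a second barrier, placed on the accumulated squared velocity error.

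### B. Related Works

*1) Natural Adaptation:* Lee, Kwon, and Park [3] obtained the NAL by replacing the quadratic parameter error of Slotine and Li [6] with a Bregman divergence on pseudo-inertia matrices [7]. Boffi and Slotine [8] studied such laws as mirror descent and used the linear evolution of the dual variable to prove implicit regularization. The transient bounds from these Lyapunov functions depend on the true parameters and presuppose a correct model structure. Disturbances and unmodeled dynamics can destabilize adaptive controllers [9], [10]. The usual remedy is leakage, and the recent geometric design [11] obtains semiglobal ultimate boundedness in this way.

*2) Control with an Unknown Operator:* A linear time-invariant robot is stable with all passive environments exactly when it is itself passive [12]. This criterion gives no guarantee for active operators. High-gain adaptation [13] handles minimum-phase linear plants of relative degree one. Standard funnel control [14] admits internal dynamics that map bounded signals to bounded signals, and it achieves exact tracking with a funnel that shrinks to zero [15]. RISE control [16] rejects bounded disturbances with bounded derivatives. Deadzone-adapted disturbance suppression [17] gives an assignable residual error with bounded gains for bounded disturbances. These methods provide bounded inputs under their assumptions. Our convergence result needs no boundedness or stability of the operator, but our pointwise input bound needs an additional hypothesis.

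### C. Aims and Contributions

We use the Lyapunov function of [1], [3] and the dual-variable identity of mirror descent [8]. The growth of a gain with accumulated error goes back to [13]. The new step, to our knowledge, is to read the *range* of the dual variable as a constraint on the motion, and to evaluate this constraint along a kinematic chain. For serial revolute robots with exact measurements, the contributions are as follows.

- The link estimates alone bound position error and velocity energy, independently of the robot and of all applied torques. The bounds are uniform in time for finite-energy references (Theorem 1). The joint estimates give separate bounds for each joint (Theorem 2).
- With ideal actuators, the controller of [1] keeps its constraints for every *admissible* operator. It also drives the position error to zero on *settling* references. A split regressor extends this to all references with bounded velocity and acceleration. For *regular* operators, torques and estimates remain bounded as well (Theorem 3). The three terms are defined in Sections II and III.
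- The restrictions reflect real limits. The settling class is exact for a vertical joint (Theorem 4). No continuous time-invariant controller combines convergence with a precompact state for every bounded HET (Proposition 1). Global existence has zero delay margin (Theorem 5).

Section II gives the preliminaries and Section III the interaction model. Section IV contains the controller and its guarantees. Section V establishes their limits, and Section VI concludes.

## II. Mathematical Preliminaries

### A. VDC Foundations

Consider a fixed-base serial chain with $n$ revolute joints and joint angles $q\in\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm in time. The body-frame velocity of link $i$ is $\mathcal V_i=(v_i,\omega_i)=J_i(q)\dot q$, where $J_i$ is smooth and periodic.

Let $\phi=(m,h,\bar I)\in\mathbb R^{10}$ collect mass, first moment, and rotational inertia. The net wrench on a link with parameter $\phi_i$ is

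$$\mathcal F_i^*=\mathcal M(\phi_i)\dot{\mathcal V}_i+\mathcal C(\phi_i,\omega_i)\mathcal V_i+\mathcal G_i(\phi_i,q),\tag{1}$$

where $\mathcal G_i$ is the gravity term and

$$\mathcal M=\begin{bmatrix}m\mathbf 1&-(h\times)\\ (h\times)&\bar I\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}m(\omega\times)&-(\omega\times)(h\times)\\ (h\times)(\omega\times)&(\omega\times)\bar I+\bar I(\omega\times)\end{bmatrix}.$$

All three terms are linear in $\phi$, and $\mathcal C$ is skew-symmetric. Any other linear, skew-symmetric factorization of (1) may be used if, for $(m,h,\bar I)=(0,0,\mathbf 1)$, it reduces to a multiple of $(\omega\times)$ in the angular block.

The pseudo-inertia

$$\mathcal L(\phi)=\begin{bmatrix}\frac12\operatorname{tr}(\bar I)\mathbf 1-\bar I&h\\ h^T&m\end{bmatrix}$$

is a linear bijection onto the symmetric $4\times4$ matrices. Physical consistency means $\mathcal L(\phi)\succ0$, and it implies $\mathcal M(\phi)\succ0$ [7].

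Given a reference $q_d$ and a gain $\lambda>0$, define

$$e=q_d-q,\quad \dot q_r=\dot q_d+\lambda e,\quad s=\dot e+\lambda e,\quad z=\lambda\int_0^t e,\quad x=e+z.\tag{2}$$

Then $\dot x=s=\dot q_r-\dot q$. The variable $x$ is the constrained error $q_r-q$ of [1], with $q_r(0)=q_d(0)$. As in the experiments of [1], all joints share one $\lambda$.

The required link velocity is $\mathcal V_{ri}=(v_{ri},\omega_{ri})=J_i\dot q_r$. The regressor $Y_i$ and the symmetric matrix $\mathcal S_i$ are defined by requiring, for all $\phi$,

$$Y_i\phi=\mathcal M(\phi)\dot{\mathcal V}_{ri}+\mathcal C(\phi,\omega_i)\mathcal V_{ri}+\mathcal G_i(\phi,q),\qquad \operatorname{tr}(\mathcal S_i\mathcal L(\phi))=(J_is)^TY_i\phi.\tag{3}$$

### B. Lemmas and Assumptions

**Assumption 1.** The reference $q_d$ is $C^2$, and $\dot q_d$ and $\ddot q_d$ are bounded.

**Definition 1.** The reference has *finite energy* if $\dot q_d,\ddot q_d\in L^2(0,\infty)$. It is *settling* if

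$$\dot q_d=v^a+v^b,\qquad v^a,\dot v^a\in L^2(0,\infty),\qquad \ddot v^b\in L^1(0,\infty),\tag{4}$$

with $v^a$ and $\dot v^b$ locally absolutely continuous.

Finite sequences of point-to-point moves are settling, and so are constant-velocity motions. A nonconstant periodic reference is not, because the second differences of a velocity of the form (4) tend to zero.

**Lemma 1.** Let $\hat{\mathcal L}(t)\succ0$ be a $p\times p$ solution of $\dot{\hat{\mathcal L}}=\gamma^{-1}\hat{\mathcal L}\mathcal S\hat{\mathcal L}$ on $[0,T)$, where $\gamma>0$.

(i) For every nonzero $E\succeq0$ and every $t<T$,

$$\int_0^t\operatorname{tr}(\mathcal SE)<\gamma\operatorname{tr}\big(\hat{\mathcal L}(0)^{-1}E\big).\tag{5}$$

(ii) For constant $\mathcal L\succ0$, the divergence

$$\mathcal D(\mathcal L\|\hat{\mathcal L})=\log\det(\hat{\mathcal L}\mathcal L^{-1})+\operatorname{tr}(\hat{\mathcal L}^{-1}\mathcal L)-p$$

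is nonnegative and has compact sublevel sets in the positive definite cone. It satisfies $\gamma\dot{\mathcal D}=\operatorname{tr}(\mathcal S(\hat{\mathcal L}-\mathcal L))$.

**Proof.** We have $\frac{d}{dt}\hat{\mathcal L}^{-1}=-\mathcal S/\gamma$. Integrating and using $\operatorname{tr}(\hat{\mathcal L}(t)^{-1}E)>0$ gives (i). The formula for $\dot{\mathcal D}$ follows from the same identity and $\frac{d}{dt}\log\det\hat{\mathcal L}=\operatorname{tr}(\mathcal S\hat{\mathcal L})/\gamma$. The remaining claims follow from $\mathcal D=\sum_j(\log\rho_j+1/\rho_j-1)$, where $\rho_j$ are the eigenvalues of $\mathcal L^{-1/2}\hat{\mathcal L}\mathcal L^{-1/2}$. ∎

**Lemma 2.** Consider one component of (2), and suppose $|x|<k_b$ on $[0,T)$. Then $|z|<k_b$, $|e|<2k_b$, and

$$\lambda\int_0^te^2\le2k_b^2+k_b\sqrt t\,\|\dot e\|_{L^2(0,t)}.\tag{6}$$

If $T=\infty$ and $\dot e\in L^2$, then $e(t)\to0$.

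**Proof.** The equation $\dot z=\lambda(x-z)$ with $z(0)=0$ gives $|z|<k_b$, and hence $|e|<2k_b$. Integration by parts gives $\lambda\int_0^te^2=e(t)z(t)-\int_0^t\dot ez$, which implies (6). For any $\ell>0$,

$$|e(t)|\le\frac1\ell\Big|\int_t^{t+\ell}e\Big|+\sqrt\ell\,\|\dot e\|_{L^2(t,\infty)}\le\frac{2k_b}{\lambda\ell}+\sqrt\ell\,\|\dot e\|_{L^2(t,\infty)}.$$

Let $t\to\infty$, and then $\ell\to\infty$. ∎

## III. The Human-Robot Model

### A. Rigid Body and Actuator Parts

The dynamics are

$$\sum_{i=1}^nJ_i^T\mathcal F_i^*+\operatorname{diag}(I_i)\ddot q=\tau-\tau_h,\tag{7}$$

with unknown pseudo-inertias $\mathcal L_i=\mathcal L(\phi_i)\succ0$ and unknown joint inertias $I_i>0$. These include whatever human mass moves rigidly with the robot. The torque $\tau_h$ contains everything else, including muscle action, tissue and cuff forces, and model error.

Equation (7) is Lagrange's equation

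$$\frac{d}{dt}\big(M(q)\dot q\big)-\partial_q\big(\tfrac12\dot q^TM(q)\dot q\big)+g(q)=\tau-\tau_h,\tag{8}$$

where $M=\sum_iJ_i^T\mathcal M(\phi_i)J_i+\operatorname{diag}(I_i)$. Both $M$ and the gravity torque $g$ are smooth and periodic, and $M$ is uniformly positive definite.

### B. Operator Part

An *operator* is a causal rule that generates $\tau_h$.

**Definition 2.** An operator is *admissible* if, for every finite $T$, the condition $\dot q\in L^2(0,T)$ implies $\tau_h\in L^1(0,T)$.

The following operators, and their sums, are admissible.

- Every locally integrable torque signal, however fast it grows.
- Every finite-dimensional linear system driven by present or delayed values of $q$ and $\dot q$, whether stable or not.
- Every passive system with storage $W\ge0$, $\dot W\le\dot q^T\tau_h$, and $|\tau_h|\le c(1+W+|\dot q|)$. Here Gronwall's inequality bounds $W$ on $[0,T)$.

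## IV. Control Design and Stability Proof

### A. Control Law

The *standard controller* is

$$\tau=\sum_iJ_i^TY_i\hat\phi_i+\big(\hat I_i\ddot q_{ri}\big)_{i}+K(q)s+\Big(\frac{x_i}{k_{bi}^2-x_i^2}\Big)_{i}+\Psi^Tw,\tag{9}$$

$$\dot{\hat{\mathcal L}}_i=\gamma^{-1}\hat{\mathcal L}_i\mathcal S_i\hat{\mathcal L}_i,\qquad \dot{\hat I}_i=\zeta^{-1}\hat I_i^2s_i\ddot q_{ri},\qquad \dot w=\Gamma\Psi s.\tag{10}$$

Here $\hat{\mathcal L}_i=\mathcal L(\hat\phi_i)$, the constants $\gamma,\zeta,k_{bi}$ are positive, and $\Gamma\succ0$. The matrix $K(q)$ is bounded and continuous, with $K(q)\succeq k\mathbf 1$ for some $k>0$. The matrix $\Psi$ is a bounded continuous function of time and the closed-loop state.

**Remark 1.** Equations (9)–(10) are the controller of [1] with its force recursion summed. Its link and joint damping terms form $K$. Its integral, bias, and Gaussian network terms stack into $\Psi^Tw$. The estimates in this section use only the boundedness of $\Psi$, so the choice of network inputs does not affect them. In [1], each joint inertia is embedded in a $4\times4$ estimate $\hat{\mathcal L}_a$, driven by $s_i\ddot q_{ri}E_a$ for a constant nonzero $E_a\succeq0$. By Lemma 1 with $E=\mathbf 1$, this only replaces $1/\hat I_i(0)$ below by $\operatorname{tr}\hat{\mathcal L}_a(0)^{-1}/\operatorname{tr}E_a$.

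The *split controller* estimates each $I_i$ twice. It replaces the term $\hat I_i\ddot q_{ri}$ by $\hat I_i^d\ddot q_{di}+\hat I_i\lambda\dot e_i$, with

$$\dot{\hat I}{}_i^d=\zeta^{-1}(\hat I_i^d)^2s_i\ddot q_{di},\qquad \dot{\hat I}_i=\zeta^{-1}\hat I_i^2s_i\lambda\dot e_i.\tag{11}$$

The closed-loop state consists of $q,\dot q,z,w$ and the estimates. A *solution* is locally absolutely continuous and lies in the domain where all $|x_i|<k_{bi}$ and all inertia estimates are positive definite. In particular, $|e_i(0)|<k_{bi}$.

**Assumption 2.** The measurements of $q$ and $\dot q$ are exact, and the commanded torque is applied without saturation or delay. The loop is locally solvable: every solution on a compact interval $[0,T]$, $T\ge0$, can be continued beyond $T$.

Local solvability is the usual existence property of ordinary and retarded differential equations. Uniqueness is not needed. Theorems 1 and 2 use only the adaptation laws, so they hold whatever torque is actually applied.

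### B. Rigid Body Part

We apply (5) to a fictitious body that has unit isotropic rotational inertia and no mass. Gravity does not act on this body, and its pseudo-inertia is $E=\operatorname{diag}(\frac12,\frac12,\frac12,0)$.

For $0<T\le\infty$, define

$$a_j=\ddot q_{dj}+\lambda\dot q_{dj},\qquad b_i=2\gamma\operatorname{tr}\big(\hat{\mathcal L}_i(0)^{-1}E\big)+\Big(\sum_{j\le i}|\dot q_{rj}(0)|\Big)^2.$$

Set $R_0=0$, and define $R_i\ge0$ recursively by

$$R_i^2=b_i+\frac1\lambda\Big(\sum_{j\le i}\|a_j\|_{L^2(0,T)}+\frac1{\sqrt\lambda}\sum_{1\le j<i}(R_j+R_{j-1})R_j\Big)^2.\tag{12}$$

These numbers are finite if $T<\infty$ or if the reference has finite energy.

**Theorem 1.** Along any motion on $[0,T)$ for which the link laws in (10) have positive definite solutions,

$$|\dot q_{di}(t)+\lambda e_i(t)|\le R_i+R_{i-1},\qquad \lambda\int_0^T\dot q_i^2\le(R_i+R_{i-1})^2\tag{13}$$

for all $i$ and all $t<T$.

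**Proof.** The vector $\omega_i\times\omega_{ri}$ is orthogonal to $\omega_{ri}-\omega_i$. The Coriolis term therefore drops out of (3), and

$$\operatorname{tr}(\mathcal S_iE)=(\omega_{ri}-\omega_i)^T\dot\omega_{ri}.$$

Passing from body to world coordinates changes the derivative by $\omega_i\times\omega_{ri}$. Hence the formula also holds in world coordinates, which we now use.

Let $u_j$ be the unit axis of joint $j$. Then

$$\omega_i=\sum_{j\le i}\dot q_ju_j,\qquad \omega_{ri}=\sum_{j\le i}\dot q_{rj}u_j,\qquad \dot u_j=\omega_j\times u_j.$$

Since $\ddot q_{rj}=a_j-\lambda\dot q_j$,

$$\dot\omega_{ri}=-\lambda\omega_i+f_i+\dot q_{ri}\,\omega_i\times u_i,\qquad f_i=\sum_{j\le i}a_ju_j+\sum_{j<i}\dot q_{rj}\,\omega_j\times u_j.$$

The vector $\omega_i\times u_i$ is orthogonal to $\omega_i$, so

$$\operatorname{tr}(\mathcal S_iE)=\tfrac12\tfrac{d}{dt}|\omega_{ri}|^2+\lambda|\omega_i|^2-\omega_i^Tf_i.$$

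Integrate, apply (5), and use $2\omega_i^Tf_i\le\lambda|\omega_i|^2+|f_i|^2/\lambda$. This yields

$$|\omega_{ri}(t)|^2+\lambda\int_0^t|\omega_i|^2\le b_i+\frac1\lambda\int_0^t|f_i|^2.\tag{14}$$

Apart from the reference, $f_i$ contains only velocities of links before $i$. We show by induction that the left side of (14) is at most $R_i^2$. Suppose this holds for all $j<i$. With $\omega_0=\omega_{r0}=0$, these indices satisfy

$$|\dot q_{rj}|=|\omega_{rj}-\omega_{r,j-1}|\le R_j+R_{j-1},\qquad \|\omega_j\|_{L^2(0,T)}\le R_j/\sqrt\lambda.$$

Thus $\|f_i\|_{L^2(0,T)}$ is at most the expression in parentheses in (12), which completes the induction. Finally, (13) follows from $\dot q_{ri}u_i=\omega_{ri}-\omega_{r,i-1}$ and $\dot q_iu_i=\omega_i-\omega_{i-1}$. ∎

**Remark 2.** Theorem 1 needs no small-angle condition and no BLF. Its bounds contain no true mass, link length, axis direction, or operator parameter. For example, with a constant reference and $e(0)=0$, they give $\sup_t|e(t)|=O(\sqrt\gamma)$ as $\gamma\to0$. For fixed $n$, $\lambda$, and initial estimates, this is uniform over all robots and operators.

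### C. Actuator Dynamics Part

Fix one joint, omit its index, and put

$$\beta=\zeta/\hat I(0)+\tfrac12\lambda^2e(0)^2.$$

**Theorem 2.** Consider any motion on $[0,T)$ along which the joint law has a positive solution and $|x|<k_b$.

(i) For the split controller with any reference, and for the standard controller with a constant reference,

$$\lambda\int_0^t\dot e^2+\tfrac12\lambda^2e(t)^2<\beta\qquad(t<T).\tag{15}$$

(ii) For the standard controller with a settling reference,

$$\|\dot e\|_{L^2(0,T)}\le\frac{\|\dot v^a-\lambda v^a\|_2}{\lambda}+\sqrt{\frac{\beta+k_bN}{\lambda}},\tag{16}$$

where $N=4\lambda\|v^a\|_\infty+2\|\dot v^b\|_\infty+\|\ddot v^b\|_1<\infty$.

(iii) For the standard controller, if $T=\infty$ and $\ddot q_d$ is locally absolutely continuous, then

$$\limsup_{t\to\infty}\frac1t\int_0^t\dot e^2\le\frac{k_b}\lambda\limsup_{t\to\infty}\frac1t\int_0^t|q_d^{(3)}|.$$

**Proof.** We have $s\lambda\dot e=\lambda\dot e^2+\frac12\lambda^2\frac{d}{dt}e^2$. Lemma 1 with $p=1$ therefore gives (15) for the split law. For the standard law it gives

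$$\lambda\int_0^t\dot e^2+\tfrac12\lambda^2e(t)^2<\beta-\int_0^ts\ddot q_d,\tag{17}$$

which completes (i).

Under (4), both $v^a$ and $\dot v^b$ are bounded. Using $s=\dot e+\lambda e=\dot x$ and integrating by parts,

$$\int_0^ts\ddot q_d=\int_0^t\dot e(\dot v^a-\lambda v^a)+\big[\lambda ev^a+x\dot v^b\big]_0^t-\int_0^tx\ddot v^b.$$

By Lemma 2, the last two terms together have absolute value at most $k_bN$. With $y=\|\dot e\|_{L^2(0,t)}$, inequality (17) gives

$$\lambda y^2\le\beta+k_bN+y\|\dot v^a-\lambda v^a\|_2,$$

which implies (16). For (iii), substitute $\int_0^ts\ddot q_d=[x\ddot q_d]_0^t-\int_0^txq_d^{(3)}$ into (17) and divide by $t$. ∎

### D. Entire System

Theorems 1 and 2 hold while the estimates remain finite. It remains to show that the closed loop keeps them finite. To bound them uniformly in time, we use a smaller class of operators.

**Definition 3.** An admissible operator is *regular* if, along every global solution with $e$ bounded and $\dot e\in L^2$, its torque has the form

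$$\tau_h=d_0+\sigma(t)+\Delta(t),\qquad |\sigma|\le c|e|,\qquad e^T\sigma\le\kappa|e|^2,\tag{18}$$

where $d_0$, $c$, and $\kappa$ are constants, $0\le\kappa<\lambda k$, and $\Delta\in L^2(0,\infty)$.

No restriction is placed on the sizes of $d_0$, $c$, or $\Delta$. For example, consider

$$\tau_h(t)=d_0+d(t)-\int_{[0,\infty)}d\mu_0(u)\,e(t-u)-\int_{[0,\infty)}d\mu_1(u)\,\dot e(t-u).$$

Here $d\in L^2$, $e(t)=e(0)$ for $t<0$, and the matrix measures satisfy $\int(1+u)\,d|\mu_0|+\int d|\mu_1|<\infty$. Let $K_h=\mu_0([0,\infty))$ be the static stiffness and take $\sigma=-K_he$. Since $\|e-e(\cdot-u)\|_2\le u\|\dot e\|_2$, the remainder lies in $L^2$. This operator is therefore regular whenever $\frac12(K_h+K_h^T)\succ-\lambda k\mathbf 1$. Subject to that condition, the example covers exponentially stable linear tissue models of any order, and reflexes of any gain and delay, acting about the reference.

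**Theorem 3.** Let Assumptions 1 and 2 hold, and let the operator be admissible. Consider the standard or the split controller with any gains as in Section IV-A.

(a) Every maximal solution exists on $[0,\infty)$. It satisfies $|x_i|<k_{bi}$, $|e_i|<2k_{bi}$, and the applicable bounds of Theorems 1 and 2.

(b) Suppose that the controller is split or that the reference is settling. Then $\dot e\in L^2$ and $e(t)\to0$. Moreover,

$$\frac1t\int_0^te_i^2\le\frac{2k_{bi}^2}{\lambda t}+\frac{k_{bi}B_i}{\lambda\sqrt t},\tag{19}$$

where $B_i$ is the bound on $\|\dot e_i\|_2$ from (15) or (16). It depends on neither the robot nor the operator. If $\tau_d$ denotes the left side of (8) evaluated along $q_d$, then for every $\eta\in C_c^1(0,\infty)$,

$$\lim_{t\to\infty}\int_0^\infty\eta(u)\,(\tau-\tau_d-\tau_h)(t+u)\,du=0.\tag{20}$$

(c) If, in addition to the hypothesis of (b), the operator is regular, then $\dot e(t)\to0$. The torque $\tau$, the weights $w$, and all inertia estimates and their inverses are bounded, and $\sup_t|x_i(t)|<k_{bi}$.

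**Proof.** See Appendix A.

Equation (20) says that, in every smooth moving average, the motor torque approaches the torque required for perfect tracking. No smoothness of the HET is needed.

The next statement concerns the basic natural adaptive controller [3], which has no BLF, networks, or joint estimates.

**Corollary 1.** Let Assumptions 1 and 2 hold. Set $I_i=0$ in (7), and use $\tau=\sum_iJ_i^TY_i\hat\phi_i+Ks$ with the link laws in (10). For every admissible operator and every finite-energy reference, all maximal solutions are global and satisfy (13) with $T=\infty$. If the operator is regular with $d_0=0$, then the torque and the estimates are bounded and $e,\dot e\to0$.

**Proof.** See Appendix A.

**Remark 3.** Physical consistency alone does not give Theorem 3(b). Suppose that all inertia laws are replaced by mirror laws $\frac{d}{dt}\nabla\psi(\hat{\mathcal L})=\mathcal S/\gamma$ in which $\nabla\psi$ is a diffeomorphism onto the whole space. The Euclidean gradient law is of this kind. So is the law with $\psi(\mathcal L)=\operatorname{tr}(\mathcal L\log\mathcal L-\mathcal L)$, which preserves positive definiteness. The estimates then exist along every smooth motion. Solving (7) for $\tau_h$ shows that any smooth motion with $|x_i|<k_{bi}$ is produced by a continuous, possibly unbounded, HET. This includes a sustained oscillation about a set point. The NAL differs because the range of $\nabla(-\log\det)$ is only the negative definite cone.

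## V. Limits of the Guarantees

The first result shows that the settling class cannot be enlarged for the standard controller, if the conclusion is to hold for all robots.

**Theorem 4.** Let Assumptions 1 and 2 hold. Take $n=1$ with a vertical joint axis, the standard controller, and $e(0)=\dot e(0)=0$. Then $e(t)\to0$ along all maximal solutions, for all admissible operators, if and only if $q_d$ is settling.

**Proof.** See Appendix B.

The next observation, a standard type of argument, shows that Theorem 3(c) cannot hold for every bounded HET.

**Proposition 1.** Consider (8) with any controller $\dot\xi=F(\xi,q,\dot q)$, $\tau=H(\xi,q,\dot q)$, where $F$ and $H$ are continuous on an open subset $O$ of a finite-dimensional space. Let $\tau_h(t)=(-1)^{\lfloor t\rfloor}d_0$ with $d_0\ne0$. If a global solution stays in a compact subset of $O$, then $q(t)$ does not converge.

**Proof.** The solution has a bounded derivative and is therefore Lipschitz. By compactness, the restrictions of $\ddot q$ to the intervals $(j,j+1)$ share one modulus of continuity. Put $c=|d_0|/\max_q\|M(q)\|$. At every positive integer, $\ddot q$ jumps by at least $2c$ in norm, so one of its one-sided limits has norm at least $c$. On an adjacent interval of a fixed length $2\delta$, the acceleration stays within $c/2$ of that limit. The second difference of $q$ with step $\delta$ on this interval has norm at least $c\delta^2/2$. This excludes convergence. ∎

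In particular, convergence and a bounded Lyapunov function, both asserted in [1], cannot hold together for all bounded HETs under (9)–(10). By Theorem 3(b), it is convergence that survives.

Finally, we show that delay in the actuator has a very different effect from delay in the operator. Let $\bar m=\max_q\|M(q)\|$. Choose $c_1$ with $|\partial_q(\frac12v^TM(q)v)|\le c_1|v|^2$ for all $q$ and $v$, and let $c_2$ be a Lipschitz constant of $g$.

**Theorem 5.** Let $q_d$ be constant, let $T_s>0$, and let the adaptation laws run in continuous time on exact measurements. Suppose that on each interval $[jT_s,(j+1)T_s]$ the applied torque is an integrable function fixed by the history up to $jT_s$. This covers a zero-order hold and an input delay of at least $T_s$.

For every $\varepsilon>0$, there is an operator with piecewise constant torque of norm $\varepsilon$ for which no solution exists beyond

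$$T^*=T_s\big(1+B/y_0^2\big),\qquad B=\lambda^{-1}\textstyle\sum_i\beta_i,$$

where $y_0>0$ solves

$$\frac{\pi\bar m}{\sqrt{2T_s}}\,y+c_1y^2+\frac{2c_2T_s^{3/2}}{\pi}\,y=\frac{2T_s\varepsilon}{\pi}.\tag{21}$$

As $T_s\to0$, we have $T^*\sim\pi^4\bar m^2B/(8\varepsilon^2T_s^2)$.

**Proof.** On the interval starting at $t_j=jT_s$, put $\eta(t)=\sin(\pi(t-t_j)/T_s)$. Then $\int\eta=2T_s/\pi$ and $\|\dot\eta\|_2=\pi/\sqrt{2T_s}$. The vector $P=\int\eta\,(\tau-g(q(t_j)))$ is known at time $t_j$. On this interval, choose $\tau_h=-\varepsilon P/|P|$, or any vector of norm $\varepsilon$ if $P=0$. Then

$$\Big|\int\eta\,\big(\tau-\tau_h-g(q(t_j))\big)\Big|\ge\frac{2T_s\varepsilon}\pi.$$

Suppose that the solution exists on the whole interval, and let $y$ be the $L^2$ norm of $\dot q$ there. Multiply (8) by $\eta$, integrate by parts, and use $|q(t)-q(t_j)|\le\sqrt{T_s}\,y$. This bounds the last integral in norm by the left side of (21). Hence $y\ge y_0$.

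By (15), the total integral of $|\dot q|^2$ is less than $B$. Thus fewer than $B/y_0^2$ intervals can be completed. Finally, (21) gives $y_0^2\sim8\varepsilon^2T_s^3/(\pi^4\bar m^2)$ as $T_s\to0$. ∎

The applied torque is integrable on the last interval, so $q$, $\dot q$, $w$, and the inverses of the estimates stay bounded there. A finite-time escape therefore means that an inertia estimate blows up or some $x_i$ reaches its barrier. The theorem concerns the laws (10) and (11) as written, without leakage, projection, or resetting.

## VI. Conclusion

The natural adaptation law constrains the motion of a serial revolute robot independently of its masses and of the person wearing it. With exact measurements and ideal actuators, this constraint and the BLF give convergence for every admissible operator. The result holds on settling references for the controller of [1], and on all references with bounded velocity and acceleration after the joint regressor is split. For regular operators, the torque and the estimates are bounded as well. The same constraint causes finite-time escape under any actuator delay.

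Two matters are not settled here. For a general bounded HET, we control the torque only through the moving averages (20), and we have not proved a pointwise bound. The existence and convergence results also do not cover actuator saturation.

## VII. Appendix

### A. Proof of Theorem 3 and Corollary 1

*Energy identity.* For the standard controller, define

$$\nu=\tfrac12s^TMs+\tfrac12w^T\Gamma^{-1}w+\sum_i\Big[\gamma\mathcal D(\mathcal L_i\|\hat{\mathcal L}_i)+\zeta\mathcal D(I_i\|\hat I_i)+\tfrac12\log\frac{k_{bi}^2}{k_{bi}^2-x_i^2}\Big].$$

For the split controller, add $\zeta\sum_i\mathcal D(I_i\|\hat I_i^d)$.

Write $\tilde{\mathcal V}_i=J_is$. By (1), (3), and the skew-symmetry of $\mathcal C$,

$$\tfrac{d}{dt}\tfrac12\tilde{\mathcal V}_i^T\mathcal M(\phi_i)\tilde{\mathcal V}_i=\tilde{\mathcal V}_i^T(Y_i\phi_i-\mathcal F_i^*).$$

Add the joint terms $\frac{d}{dt}\frac12I_is_i^2=I_is_i(\ddot q_{ri}-\ddot q_i)$ and use (7). This gives

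$$\tfrac{d}{dt}\tfrac12s^TMs=\sum_i\big[\operatorname{tr}(\mathcal S_i\mathcal L_i)+I_is_i\ddot q_{ri}\big]-s^T\tau+s^T\tau_h.$$

By Lemma 1(ii), $\dot x=s$, and (9)–(11), the derivative of the remaining terms of $\nu$ is, for either controller,

$$s^T\tau-s^TKs-\sum_i\big[\operatorname{tr}(\mathcal S_i\mathcal L_i)+I_is_i\ddot q_{ri}\big].$$

Therefore

$$\dot\nu=-s^TKs+s^T\tau_h.\tag{22}$$

*Part (a).* Suppose that a maximal solution is defined on $[0,T)$ with $T<\infty$. Theorem 1 gives $\dot q\in L^2(0,T)$, so admissibility gives $\tau_h\in L^1(0,T)$. Since $|s|\le C(1+\nu)$, equation (22) and Gronwall's inequality bound $\nu$ on $[0,T)$.

It follows that $s$ and $w$ are bounded, that each $x_i$ stays away from its barrier, and that the inertia estimates stay in compact subsets of their cones. Since $\dot e=s-\lambda e$, the signals $e$, $\dot e$, $\dot q$, and $\ddot q_r$ are bounded, and so is $\tau$. The derivative of the state is then bounded by $C(1+|\tau_h|)$, which is integrable. The solution extends to $[0,T]$ within its domain, and Assumption 2 continues it further. This contradicts maximality. The stated bounds follow from Lemma 2 and Theorems 1 and 2.

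*Part (b).* Theorem 2 gives $\|\dot e_i\|_2\le B_i$. Lemma 2 then gives $e\to0$ and (19).

For (20), subtract the expression defining $\tau_d$ from (8). Test against the translate of $\eta$ and integrate the momentum term by parts. The functions $M$, $\partial_qM$, and $g$ are bounded and Lipschitz, and $\dot q_d$ is bounded. If $\operatorname{supp}\eta\subset[0,\ell]$, the norm of the integral in (20) is therefore at most

$$C\int_t^{t+\ell}\big(|e|+|\dot e|+|\dot e|^2\big),$$

which tends to zero.

*Part (c).* By (a) and (b), the decomposition (18) applies. Since $\lambda e=s-\dot e$,

$$s^T\sigma\le\lambda\kappa|e|^2+c|e||\dot e|\le\frac\kappa\lambda|s|^2+C\big(|s||\dot e|+|\dot e|^2\big).$$

Put $\alpha=(k-\kappa/\lambda)/2>0$. Equation (22) and Young's inequality give

$$\dot\nu\le-\alpha|s|^2+d_0^T\dot x+C\big(|\dot e|^2+|\Delta|^2\big).\tag{23}$$

The variable $x$ is bounded. The last term is integrable regardless of the size of $C$, because $\dot e\in L^2$ is already known. Hence $\nu$ is bounded on $[0,\infty)$ and $s\in L^2$.

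The boundedness claims now follow as in part (a). By (8) and (18), $\dot s\in L^\infty+L^2$, so $s$ is uniformly continuous. Together with $s\in L^2$, this gives $s\to0$. Thus $\dot e=s-\lambda e\to0$.

*Corollary 1.* Remove the joint, barrier, and network terms from $\nu$. The matrix $M$ remains uniformly positive definite, since $\mathcal M(\phi_i)\succ0$ and the link angular velocities determine $\dot q$. Identity (22) and the continuation argument of part (a) are unchanged. For a finite-energy reference, Theorem 1 shows that $e$ is bounded and $\dot e\in L^2$. For a regular operator with $d_0=0$, inequality (23) gives boundedness and $s\to0$ as before. Then $\dot e=-\lambda e+s$ gives $e,\dot e\to0$. ∎

### B. Proof of Theorem 4

Sufficiency is Theorem 3(b). Suppose that $q_d$ is not settling. We construct a continuous HET for which $e$ does not tend to zero.

*Step 1: Realizable motions.* For one joint, $J_1$ is constant and $J_1^T\mathcal CJ_1=0$. Since the axis is vertical, $J_1^T\mathcal G_1=0$ for every $\phi$. Thus (3) gives $\mathcal S_1=s\ddot q_rE_1$, where the constant matrix $E_1\succeq0$ is defined by $\operatorname{tr}(E_1\mathcal L(\phi))=J_1^T\mathcal M(\phi)J_1$.

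A smooth function $z$ that vanishes near $0$ determines a motion through $e=\dot z/\lambda$. Put $Q_z(t)=\int_0^ts\ddot q_r$. Along this motion,

$$\hat{\mathcal L}_1(t)^{-1}=\hat{\mathcal L}_1(0)^{-1}-Q_z(t)E_1/\gamma,\qquad \hat I(t)^{-1}=\hat I(0)^{-1}-Q_z(t)/\zeta.$$

There is a constant $Q_0>0$ such that both are positive definite whenever $Q_z(t)<Q_0$. The weights $w$ exist globally because $\Psi$ is bounded. Consequently, if

$$|z+\dot z/\lambda|<k_b\quad\text{and}\quad Q_z<Q_0\quad\text{on }[0,\infty),\tag{24}$$

then solving (7) for $\tau_h$ gives a continuous, hence admissible, torque that produces this motion.

For compactly supported $z$, integration by parts gives

$$\lambda Q_z(\infty)=\|\ddot z\|_2^2+\int\ddot z\,r,\qquad r=\ddot q_d-\lambda\dot q_d.\tag{25}$$

*Step 2: The linear term in (25) is unbounded on every tail.* Fix $T$. We claim that $z\mapsto\int\ddot zr$ is unbounded on $C_c^\infty(T,\infty)$ with respect to the norm $\|z\|_\infty+\|\ddot z\|_2$.

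Otherwise, the Hahn–Banach and Riesz theorems, applied in $C_0(T,\infty)\times L^2(T,\infty)$, provide $f^a\in L^2$ and a finite signed measure $\mu$ such that

$$\int\ddot zr=\int\ddot zf^a+\int z\,d\mu.$$

Then $f^b=r-f^a$ has distributional second derivative $\mu$. It therefore agrees almost everywhere with a Lipschitz function whose derivative has bounded variation. Extend $f^b$ affinely to $[0,T]$, and set $f^a=r-f^b$ there. For $j\in\{a,b\}$, define

$$v^j(t)=-\int_0^\infty\exp(-\lambda u)\,f^j(t+u)\,du.$$

Since $\dot q_d$ is the unique bounded solution of $\dot v-\lambda v=r$, we have $\dot q_d=v^a+v^b$. Both $v^a$ and $\dot v^a=\lambda v^a+f^a$ lie in $L^2$. The function $\dot v^b=\lambda v^b+f^b$ is locally absolutely continuous. Differentiating under the integral shows that its total variation is at most $\lambda^{-1}$ times that of $\dot f^b$. Hence $\ddot v^b\in L^1$, and $q_d$ is settling. This contradiction proves the claim.

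*Step 3: Small motions that decrease $Q$.* Fix $0<\delta\le1$ and $T>0$. Below, $C$ denotes constants independent of $\delta$ and $T$. By Step 2 and (25), there is $z\in C_c^\infty(T+1,\infty)$ with

$$\|z\|_\infty+\|\ddot z\|_2\le\delta,\qquad Q_z(\infty)\le-1.$$

The mean value theorem on unit intervals gives $\|\dot z\|_\infty\le2\|z\|_\infty+\|\ddot z\|_2\le2\delta$.

Let $t_1\ge T+1$ maximize $Q_z$, so that $Q_z(t_1)\ge0$. Fix a smooth cutoff $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set $\tilde z(t)=\chi(t-t_1)z(t)$. Since $\ddot q_d$ is bounded, $|Q_{\tilde z}|\le C\delta$ on $[t_1-1,t_1]$. After $t_1$, the functions $Q_{\tilde z}$ and $Q_z$ have the same increments. Thus $\tilde z$ has compact support in $[T,\infty)$, and

$$|\tilde z+\dot{\tilde z}/\lambda|\le C\delta,\qquad \sup_tQ_{\tilde z}(t)\le C\delta,\qquad Q_{\tilde z}(\infty)\le C\delta-1.\tag{26}$$

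*Step 4: Concatenation.* Fix a nonzero $z_0\in C_c^\infty(0,1)$ with $C^2$ norm at most $\delta$. After enlarging $C$, every translate of $z_0$ satisfies the first two inequalities of (26). Choose $\delta$ so that $C\delta<\min\{k_b,Q_0,\frac12\}$.

On successive disjoint intervals tending to infinity, alternate a motion from Step 3 with a translate of $z_0$. Each pair changes $Q$ by at most $2C\delta-1<0$, and $Q\le C\delta$ throughout. The resulting smooth function $z$ satisfies (24), so it is produced by an admissible operator. Its error $e=\dot z/\lambda$ repeats the nonzero profile $\dot z_0/\lambda$ infinitely often, and hence does not tend to zero. ∎

## References

[1] M. Hejrati and J. Mattila, "Physical human-robot interaction control of an upper limb exoskeleton with a decentralized neuro-adaptive control scheme," *IEEE Trans. Control Syst. Technol.*, doi:10.1109/TCST.2023.3338112; arXiv:2209.14823.

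[2] W.-H. Zhu, *Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots*. Springer, 2010.

[3] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," in *Proc. IEEE/RSJ IROS*, 2018.

[4] M. Hejrati and J. Mattila, "Decentralized nonlinear control of redundant upper limb exoskeleton with natural adaptation law," in *Proc. IEEE-RAS Humanoids*, 2022.

[5] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[6] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[7] P. M. Wensing, S. Kim, and J.-J. E. Slotine, "Linear matrix inequalities for physically consistent inertial parameter identification: A statistical perspective on the mass distribution," *IEEE Robot. Autom. Lett.*, vol. 3, 2018.

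[8] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinear adaptive control and prediction," arXiv:1912.13154.

[9] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[10] J. S. Reed and P. A. Ioannou, "Instability analysis and robust adaptive control of robotic manipulators," *IEEE Trans. Robot. Autom.*, vol. 5, 1989.

[11] M. Hejrati, A. H. Barjini, G. Alcan, and J. Mattila, "Adaptive modular geometric control of robotic manipulators," arXiv:2603.03965, 2026.

[12] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[13] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. IEEE CDC*, 1984.

[14] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449.

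[15] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE CDC*, 2019.

[16] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[17] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938.
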